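\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Si}{S^{\setminus i}}
\newcommand{\Remp}{R_{emp}}
\DeclareMathOperator{\Curv}{Curv}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Memorization and Input Curvature Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input loss curvature is an inexpensive proxy for Feldman's memorization score. In support of this proxy, \citet{rshr} bounded the score by curvature plus an offset built from stability, generalization and model bias. We give a short proof of their theorem with the same constants. With the generalization parameter that they define, the offset is always at least $7$, so the theorem follows in one line. We also allow the parameter to be any bound on the generalization gaps, however small, provided that loss differences measure memorization, as their argument presumes. One identity for empirical risks then gives a stronger bound in which curvature does not appear. Neither argument differentiates the loss. Finally, if curvature is read as the signed trace of the Hessian instead of the sum of its absolute eigenvalues, we show that the statement is false in general and prove a corrected version.
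\end{abstract}

\section{Introduction}
A learning algorithm memorizes a training sample when its prediction on that sample depends on having seen it. The score of \citet{feldman} makes this precise, but estimating it takes thousands of training runs \citep{fz}. \citet{garg} found that the curvature of the loss with respect to the input tracks the score at a small fraction of the cost.

To explain this finding, \citet{rshr}, hereafter RSHR, bounded the score by a multiple of the curvature plus an offset $c_1$. This is their main result, Theorem 5.1. Its proof uses three lemmas: generalization estimates for adjacent datasets, a comparison of losses at two training points, and a Taylor bound with cubic remainder. It then averages over a random neighbor of the sample and identifies a loss difference with the score.

We show that the theorem needs none of these steps. The parameter $\gamma$ in the offset is defined in their appendix, and that definition forces $c_1\ge7$, whereas the score lies in $[-1,1]$. One may wonder whether a smaller $\gamma$ would make the theorem harder. We therefore also prove it for every $\gamma$ that bounds the generalization gaps, using the same identification of loss and score as RSHR. The idea is that the loss at one sample is a difference of two scaled empirical risks, so there is no reason to visit a second sample.

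Our contributions are the following.
\begin{itemize}
\item We prove the theorem of RSHR with their constants and no added hypothesis. The bound holds for every dataset (Theorem~\ref{th:main}(a)).
\item For smaller $\gamma$, we derive from one identity a bound without the curvature, smoothness and bias terms (Theorem~\ref{th:main}(b)). The same identity handles cross-entropy.
\item We prove a version for the signed trace (Theorem~\ref{th:trace}), and give counterexamples to the readings of the statement that our theorems exclude (Section~\ref{sec:examples}).
\end{itemize}

\section{Preliminaries and Notation}
The training set $S=(z_1,\dots,z_m)$, with $m\ge2$, consists of independent samples $z_k=(x_k,y_k)$ from a distribution $\mathcal D$, with inputs in $\mathcal X\subset\mathbb R^d$. Deleting $z_i$ leaves $\Si$. A learning algorithm $\mathcal A$ with random seed $\phi$ produces the hypotheses
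\[
h=\mathcal A(\phi,S),\qquad h'=\mathcal A(\phi,\Si).
\]
A hypothesis $g$ has loss $\ell(g,z)=c(g(x),y)\ge0$ at $z=(x,y)$, where $c$ is a cost function. Its population risk and its empirical risk on a dataset $T$ are
\[
R(g)=\Ex_{z\sim\mathcal D}[\ell(g,z)],\qquad \Remp(g,T)=\frac1{|T|}\sum_{z\in T}\ell(g,z).
\]
We write $p(g,z)\in[0,1]$ for the probability that $g$ gives $x$ the label $y$. For hard predictions this is the indicator of $g(x)=y$. All derivatives are taken in the input.

\section{Background}
\textbf{Memorization} of $z_i$ is the quantity \citep{feldman}
\begin{equation}
\mem(\mathcal A,S,i)=\Ex_\phi[p(h,z_i)]-\Ex_\phi[p(h',z_i)]\in[-1,1].\label{eq:mem}
\end{equation}

\noindent\textbf{Error Stability} \citep{kr} with parameter $\beta>0$ means that, for all $S$ and $i$,
\begin{equation}
\bigl|\Ex_\phi[R(h)]-\Ex_\phi[R(h')]\bigr|\le\beta.\label{eq:stab}
\end{equation}

\noindent\textbf{Generalization} at rate $\gamma'\ge0$ means that the output $g$ on a sample $T$ of size $n$ satisfies $|\Remp(g,T)-R(g)|\le\gamma'(n)$ with probability at least $1-\delta$.

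\medskip\noindent\textbf{Uniform Model Bias} $\Delta$ means that the output $g$ on any training set satisfies $|\Ex_\phi[R(g)]-R(h^*)|\le\Delta$, where $h^*=\Ex[y\mid x]$ is the true conditional.

\medskip\noindent\textbf{$\rho$-Lipschitz Hessian} means that $\|\nabla^2\ell(g,z)-\nabla^2\ell(g,\tilde z)\|\le\rho\|z-\tilde z\|$ for all $z,\tilde z$ and every output $g$, where $\rho>0$.

\medskip\noindent\textbf{Input Loss Curvature} $\Curv_\phi(z_i,\Si)$ is defined by RSHR as the sum of the absolute eigenvalues of $H=\nabla^2\ell(h',z_i)$, and we adopt this definition. They also write it as $\tr H$, which is the same number exactly when $H$ is positive semidefinite. We treat $\tr H$ for general $H$ in Section~\ref{sec:trace}.

\medskip\noindent\textbf{$\upsilon$-adjacency} means that $S$ contains samples $z_i$ and $z_j=z_i+\alpha$ with $\alpha$ in a ball of radius $\upsilon$. RSHR regard the displacement $\alpha$ as a centered random vector.

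\medskip\noindent\textbf{The Parameter $\gamma$} in their theorem differs from the rate $\gamma'$. In the proof of their Lemma A.1 it is set to
\begin{equation}
\gamma_0=\max\Bigl\{\frac{2L}{m}+\frac{m-1}{m}\gamma'(m-1)+\Delta,\ \ \gamma'(m)+\frac{L}{m-1}\Bigr\},\label{eq:g0}
\end{equation}
where $L$ bounds the loss. Its role in their argument is to bound the largest of four generalization gaps,
\begin{equation}
\gamma_*=\gamma_*(S,i)=\max_{g\in\{h,h'\}}\ \max_{T\in\{S,\Si\}}\ \Ex_\phi\bigl|\Remp(g,T)-R(g)\bigr|.\label{eq:gs}
\end{equation}
Their Lemma A.1 lists three of the gaps. The fourth, that of $h'$ on its own training set, is used in the proof of their Lemma A.2.

\medskip\noindent\textbf{Matched Loss.} We call the loss \emph{matched} if, for all $S$ and $i$,
\begin{equation}
L\,|\mem(\mathcal A,S,i)|\le\bigl|\Ex_\phi[\ell(h,z_i)]-\Ex_\phi[\ell(h',z_i)]\bigr|.\label{eq:match}
\end{equation}
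Equality holds for $\ell=L(1-p)$. The last step of the proof in RSHR asserts equality for every bounded loss, although boundedness alone does not imply it. We do not assume \eqref{eq:match} when $\gamma=\gamma_0$.

\section{Related Work}
\textbf{Input Loss Curvature} was studied for adversarial robustness by \citet{moosavi} and for memorization by \citet{garg}. The closest work to ours is RSHR. The proof of their Lemma A.2 already splits one loss off an empirical risk, and the case $j=i$ of that lemma is a curvature-free bound on the loss difference, with larger constants than ours. They apply it with $j\ne i$ and return to $z_i$ by a Taylor expansion. Our case (b) keeps their splitting and applies it to one hypothesis at a time. \citet{clues} use the same assumptions for membership inference, with curvature defined as the signed trace. \citet{sule} prove a different curvature bound, aimed at diffusion models, which also expands the loss between two training points. They note that their offset, like that of RSHR, is $O(m)$. We know of no earlier simplification of the proof in RSHR.

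\medskip\noindent\textbf{Memorization} averaged over the training set is essentially the generalization gap \citep[Lemma 4.2]{feldman}. Our inequality \eqref{eq:strong} is a pointwise relative of this fact, at the price of a factor of order $m$. Later work relates the score to other proxies, namely cumulative losses and cumulative input gradients \citep{csl,csg}.

\medskip\noindent\textbf{Stability and Derivative Bounds.} The change in loss at a deleted sample is a standard measure of stability \citep{be,mukherjee}. Bounding a second derivative by the size of a function and of its third derivative is the classical Landau--Kolmogorov argument, whose extremal functions are Euler splines \citep{schoenberg}. We borrow both the argument and the spline for the signed trace. The Taylor estimate used there is the one that RSHR take from \citet{np}.

\section{Linking Memorization, Generalization and Input Loss Curvature}
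We first present Theorem~\ref{th:main}, whose case (a) is Theorem 5.1 of RSHR. We then present Theorem~\ref{th:trace} on the signed trace, which is not needed for the first result.

\subsection{Memorization and Input Loss Curvature}

\begin{theorem}[Curvature Bound on Memorization]\label{th:main}
Assume error stability, generalization, uniform model bias, $\upsilon$-adjacency and $0\le\ell\le L$. Suppose that either
\begin{itemize}
\item[(a)] $\gamma=\gamma_0$, or
\item[(b)] the loss is matched and $\gamma$ is any number with $\Pr_S[\gamma_*\le\gamma]\ge1-\delta$.
\end{itemize}
Then, with probability at least $1-\delta$,
\begin{gather}
|\mem(\mathcal A,S,i)|\le\frac1L\,\Ex_\phi[\Curv_\phi(z_i,\Si)]+c_1,\label{eq:main}\\
c_1=\frac{\rho}{6L}\Ex_\alpha\|\alpha\|^3+\frac{m\beta}{L}+\frac{(4m-1)\gamma}{L}+\frac{2(m-1)\Delta}{L}.\label{eq:c1}
\end{gather}
In case (a), inequality \eqref{eq:main} holds for every $S$ and $i$. In case (b), every $S$ and $i$ satisfy
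\begin{equation}
L\,|\mem(\mathcal A,S,i)|\le\beta+(4m-2)\gamma_*.\label{eq:strong}
\end{equation}
\end{theorem}

\noindent\textit{Sketch of Proof.} In case (a), $\gamma\ge2L/m$ gives $c_1\ge7$. In case (b), the identity
\[
\ell(g,z_i)=m\Remp(g,S)-(m-1)\Remp(g,\Si)
\]
puts the expected loss of each of $h,h'$ at $z_i$ within $(2m-1)\gamma_*$ of its expected risk. The two expected risks differ by at most $\beta$. Appendix~\ref{app:main} contains the complete proof.

\medskip\noindent\textbf{Interpreting the Theory.} The only property of the curvature term that we use is its nonnegativity. The theorem therefore also holds for $\tr(H^2)$, which RSHR estimate in their experiments, and for $\tr H$ whenever $\Ex_\phi[\tr H]\ge0$. With $\gamma=\gamma_0$, the bound \eqref{eq:main} places no restriction on the score. With a smaller $\gamma$ it may do so, but \eqref{eq:strong} shows that the restriction comes from stability and generalization alone.

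\medskip\noindent\textbf{Remark (Cross-Entropy).} RSHR also state their bound, with $L$ replaced by $1$, for the unbounded loss $\ell=-\ln p$, where $p>0$. Here hypotheses output label distributions and $h^*$ is the true conditional distribution. Under uniform model bias, the same identity gives
\begin{equation}
|\mem(\mathcal A,S,i)|\le(4m-2)\gamma_*+2\Delta.\label{eq:xe}
\end{equation}
Since $m\ge2$, this implies \eqref{eq:main} with $L=1$ whenever $\gamma_*\le\gamma$. We prove \eqref{eq:xe} in Appendix~\ref{app:xe}.

\subsection{Memorization and the Signed Trace}\label{sec:trace}
If $\Curv$ is replaced by $\tr H$, the curvature term can be negative, and the scale of $\alpha$ matters. RSHR write $\Ex[\alpha^T\alpha]=1$, but their calculation uses $\Ex[\alpha^TH\alpha]=\tr H$. The normalization that gives this for all symmetric $H$ is $\Ex[\alpha\alpha^T]=I$. The two agree when $d=1$.

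\begin{theorem}[Signed Trace Bound on Memorization]\label{th:trace}
Let $0\le\ell\le L$, let the Hessian be $\rho$-Lipschitz, and let $\Ex[\alpha]=0$ and $\Ex[\alpha\alpha^T]=I$. Suppose that the segment from $x_i$ to $x_i+\alpha$ lies in $\mathcal X$ almost surely. Then every output $g$ satisfies
\begin{equation}
\tr\nabla^2\ell(g,z_i)+\frac\rho6\,\Ex_\alpha\|\alpha\|^3\ge-8L.\label{eq:landau}
\end{equation}
Consequently, \eqref{eq:main} holds with $\tr H$ in place of $\Curv$ whenever $(4m-1)\gamma\ge9L$. For $\gamma=\gamma_0$, it suffices that $\gamma'(m-1)\ge L/(m-1)$.
\end{theorem}

\noindent\textit{Sketch of Proof.} Expand the nonnegative loss at $x_i+\alpha/2$ around $x_i$ and average over $\alpha$. Appendix~\ref{app:trace} contains the complete proof.

\medskip\noindent\textbf{Interpreting Theorem~\ref{th:trace}.} The last condition excludes only rates $\gamma'(n)$ below $L/n$. The rate that RSHR take from \citet{fv} contains a term of order $\sqrt{\ln(1/\delta)/n}$, so for fixed $\delta$ it meets the condition for all large $m$. The next section shows that some condition is necessary.

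\section{Counterexamples}\label{sec:examples}
Theorem~\ref{th:main} leaves out three possible readings of the original statement: $\gamma$ as the rate $\gamma'(m)$, a small $\gamma$ with an unmatched loss, and an unrestricted signed trace. All three are false.

\subsection{Setup}
Take $L=1$, $\mathcal X=\mathbb R$, the cost $c(u,y)=\min\{1,|u-y|\}$, and an even $m\ge6$. Let $x$ be uniform on $\{-1,0,1\}$ and independent of $y$. Every dataset below is $\upsilon$-adjacent with $\upsilon=3$. Let $E$ be the event that $z_i=(0,1)$ and that $S$ contains both $(-1,1)$ and $(1,1)$. Let $\alpha=\pm1$ be the displacement to one of these two neighbors, chosen uniformly. In each example the generalization assumption holds surely, so $\delta$ can be arbitrarily small. It is thus enough that \eqref{eq:main} fails with positive probability.

\subsection{The Generalization Parameter}
\textbf{The Rate $\gamma'(m)$ Cannot Replace $\gamma$.} Let $y$ be uniform on $\{0,1\}$ and read $g(x)$ as the probability of predicting $1$. Then $\ell=1-p$ is matched. The algorithm returns the constant $1$ if the training labels are exactly balanced, and the constant $1/2$ otherwise. Every population risk and every training risk is $1/2$, and every Hessian vanishes. Hence $\gamma'=\Delta=0$, and $\beta,\rho$ can be arbitrarily small. If $S\in E$ is balanced, the score is $1/2$. With $\gamma=\gamma'(m)$, the right side of \eqref{eq:main} is only $\rho/6+m\beta$.

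\medskip\noindent\textbf{Case (b) Fails for Unmatched Losses.} Let $y=1$ always and use hard predictions. The algorithm returns the constant $1$ on datasets of even size and $1-\varepsilon$ on those of odd size. Then $\gamma'=\gamma_*=0$, $\beta=\Delta=\varepsilon$, and the score is $1$. With $\gamma=0$, the right side of \eqref{eq:main} is $\rho/6+(3m-2)\varepsilon$, which can be arbitrarily small.

\subsection{The Signed Trace}
\textbf{The Bound Can Fail for $\gamma=\gamma_0$.} Let the label set be $\{-1,1\}$, with $y$ uniform, so that $h^*=0$. The algorithm always returns the rescaled Euler spline
\[
q(x)=12t^2-16t^3,\qquad t=\operatorname{dist}(x,\mathbb Z).
\]
This is a $C^2$ function with values in $[0,1]$ and $q''=24-96t$. The loss is $1-q(x)$ for $y=1$ and is $1$ for $y=-1$, so we may take $\rho=96$. On the support of $\mathcal D$ we have $q=h^*$ and loss $1$. Hence $\gamma'=\Delta=0$, $\gamma_0=2/m$, and any $\beta>0$ is valid. On $E$ we have $\tr H=-24$, so the right side of \eqref{eq:main} with the signed trace is
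\[
-24+16+m\beta+\Bigl(8-\frac2m\Bigr)=m\beta-\frac2m.
\]
This is negative for $\beta<2/m^2$. The example also attains equality in \eqref{eq:landau}.

\medskip\noindent\textbf{The Normalization $\Ex[\alpha^T\alpha]=1$ Is Not Enough.} Place the same data and the same $\alpha$ on the first axis of $\mathcal X=\mathbb R^d$, and always return $1-e^{-\|x\|^2}$. The third derivatives of $e^{-\|x\|^2}$ along unit directions are bounded by an absolute constant, so $\rho$ can be chosen independently of $d$. Take $\beta=\gamma'=\Delta=1$ and $\gamma=\gamma_0$. Then the rate condition of Theorem~\ref{th:trace} holds and $c_1$ does not depend on $d$. On $E$ we have $\tr H=-2d$, so the signed bound fails for large $d$.

\section{Conclusion}
The curvature bound of RSHR follows from the range of the memorization score and the definition of its offset. For a matched loss and any bound on the generalization gaps, it follows from one identity and the triangle inequality. Smoothness is needed only when curvature may be negative. Since both proofs of Theorem~\ref{th:main} discard the curvature term, the observed agreement between curvature and memorization calls for a different explanation.

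\section*{Impact Statement}
This work clarifies what one theoretical guarantee for a memorization proxy provides. It does not dispute the empirical value of the proxy. It does show that \eqref{eq:main} should not be used to certify that a sample of low curvature has not been memorized.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
The curvature term in \eqref{eq:main} and all four terms of $c_1$ are nonnegative.

\medskip\noindent\textbf{Case (a).} By \eqref{eq:g0} we have $\gamma\ge2L/m$. Together with \eqref{eq:mem} and $m\ge2$, this gives
\[
|\mem(\mathcal A,S,i)|\le1<7\le\frac{2(4m-1)}{m}\le\frac{(4m-1)\gamma}{L}\le c_1.\qquad\blacksquare
\]

\medskip\noindent\textbf{Case (b).} For $g\in\{h,h'\}$, the definition of empirical risk gives
\[
\ell(g,z_i)-R(g)=m\bigl(\Remp(g,S)-R(g)\bigr)-(m-1)\bigl(\Remp(g,\Si)-R(g)\bigr).
\]
Taking absolute values and expectations, we obtain from \eqref{eq:gs} that
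\begin{equation}
\Ex_\phi\bigl|\ell(g,z_i)-R(g)\bigr|\le(2m-1)\gamma_*.\label{eq:point}
\end{equation}
Now use \eqref{eq:match}, then \eqref{eq:point} for both $h$ and $h'$, and then \eqref{eq:stab}:
\[
L\,|\mem(\mathcal A,S,i)|\le\bigl|\Ex_\phi[R(h)]-\Ex_\phi[R(h')]\bigr|+2(2m-1)\gamma_*\le\beta+(4m-2)\gamma_*.
\]
This is \eqref{eq:strong}. Its right side is at most $Lc_1$ on the event $\gamma_*\le\gamma$, which has probability at least $1-\delta$.\hfill$\blacksquare$

\subsection{Proof of the Remark on Cross-Entropy}\label{app:xe}
The derivation of \eqref{eq:point} is valid for any loss with finite risks. For cross-entropy, $R(g)-R(h^*)$ is an average of Kullback--Leibler divergences, so it is nonnegative. Uniform model bias therefore gives $\Ex_\phi|R(g)-R(h^*)|\le\Delta$, and hence
\[
\Ex_\phi\bigl|\ell(g,z_i)-R(h^*)\bigr|\le(2m-1)\gamma_*+\Delta\qquad\text{for }g\in\{h,h'\}.
\]
Since $|a-b|\le|\ln a-\ln b|$ for $a,b\in(0,1]$,
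\[
|\mem(\mathcal A,S,i)|\le\Ex_\phi\bigl|\ell(h,z_i)-\ell(h',z_i)\bigr|\le(4m-2)\gamma_*+2\Delta.\qquad\blacksquare
\]

\subsection{Proof of Theorem~\ref{th:trace}}\label{app:trace}
Fix $g$, and put $F(x)=\ell(g,(x,y_i))$ and $G=\nabla^2F(x_i)$. If the segment from $x_i$ to $x_i+v$ lies in $\mathcal X$, Taylor's formula gives
\[
F(x_i+v)=F(x_i)+\langle\nabla F(x_i),v\rangle+\tfrac12v^TGv+\int_0^1(1-s)\,v^T\bigl(\nabla^2F(x_i+sv)-G\bigr)v\,ds.
\]
The integral is at most $\rho\|v\|^3\int_0^1s(1-s)\,ds=\rho\|v\|^3/6$. Put $v=\alpha/2$ and integrate over the law of $\alpha$, keeping $g$ fixed. Since $0\le F\le L$, $\Ex[\alpha]=0$ and $\Ex[\alpha\alpha^T]=I$, we get
\[
0\le L+\frac18\tr G+\frac{\rho}{48}\,\Ex_\alpha\|\alpha\|^3.
\]
Multiplying by $8$ gives \eqref{eq:landau}.

Apply \eqref{eq:landau} to $g=h'$ and average over $\phi$. With the signed trace, the right side of \eqref{eq:main} is then at least $(4m-1)\gamma/L-8$. If $(4m-1)\gamma\ge9L$, this is at least $1\ge|\mem(\mathcal A,S,i)|$. Finally, if $\gamma'(m-1)\ge L/(m-1)$, then \eqref{eq:g0} gives $\gamma_0\ge3L/m$, and so $(4m-1)\gamma_0\ge(12-3/m)L\ge9L$.\hfill$\blacksquare$

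\end{document}
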